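# Multiple testing with arbitrary latent loadings: the oracle is attainable when signals outnumber subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A study measures $N$ genes on $n$ subjects. About $s$ genes respond to a primary variable, and latent variables correlated with that variable disturb the tests. Existing oracle guarantees for such studies require latent effects strong and widespread enough for factor analysis to find them. We drop that requirement and determine how good a gene list can then be. The answer turns on whether $s$ exceeds $n$. If it does, by a power of $\log N$, then a polynomial time method that estimates no factors controls the false discovery rate and has the power of an oracle that observes the latent variables. If $s$ is smaller than $n$ by a power of $\log N$, then no method can do this. The smallest effect that can be found reliably is then of exact order $(ns)^{-1/4}$, against the oracle's $\sqrt{\log N/n}$. Noise variances are unknown and unequal, and effect sizes may depend arbitrarily on the loadings.

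## 1. Introduction

The usual product of a high throughput study is a list of genes to follow up. Batches, cell types and other latent variables can fill that list with false leads, especially when they are correlated with the primary variable.

Sun, Zhang and Owen (2012) made the quality of the list their criterion. Their method, LEAPP, rotates the data so that the primary variable affects one column, estimates loadings from the other columns, and finds the nonnull genes as outliers in a regression on those loadings. They left several matters unresolved. Small latent effects are undetectable, the number of factors is hard to choose, and the consequences of correlation between effects and loadings were unknown.

Later theory shows that such adjustments can match an oracle that observes the latent variables, provided that factor analysis succeeds [Wang et al. (2017), McKennan and Nicolae (2019)]. But a factor can ruin a list without being visible to factor analysis. One that shifts $s$ null test statistics by a multiple of $\sqrt{\log N}$ produces as many false leads as there are true ones. It lies below the detection threshold of principal components [Baik, Ben Arous and Péché (2005)] whenever $s\log N\ll\sqrt{Nn}$.

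We ask what is possible with no lower bound on the strength or spread of the factors. Let $\rho$ be the multiple correlation of the primary variable with the latent ones, and measure effects in noise standard deviations per subject. We show that the smallest effect permitting an accurate list is

$$
\sqrt{\frac{2\log (N/s)}{n(1-\rho^2)}}\quad\text{when } s\gg n,
\qquad\text{and of order}\quad (ns)^{-1/4}\quad\text{when } s\ll n .
$$

Here $\gg$ and $\ll$ hide powers of $\log N$. The first expression is the oracle's threshold, including its constant. In the second regime, halving the effect calls for sixteen times as many subjects, where the oracle needs four.

The reason is that all the confounding can be removed with a single vector of fewer than $n$ coefficients. Each false lead caused by confounding carries information about that vector. We therefore go through the genes one at a time and correct the vector whenever a statistic is extreme. If there are many more than $n$ true discoveries, the errors made while learning are negligible.

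Section 2 gives the model, two algorithms and their relation to earlier work. Section 3 states the results, and Section 4 has conclusions. All proofs are in the Appendix.

## 2. Notation and models

### 2.1. Data, parameters and gene lists

The data are

$$
Y=\gamma g^{\mathsf T}+UV^{\mathsf T}+\Sigma E\in\mathbb R^{N\times n}. \tag{2.1}
$$

The primary variable $g$ is a known unit vector, and $E$ has independent $\mathcal N(0,1)$ entries. The matrices $U$, $V$ and $\Sigma=\operatorname{diag}(\sigma_i)$, with $\sigma_i>0$, are fixed and unknown. Measured covariates can be projected out beforehand. Rows such as $Y_i$ and $U_i$ are written as column vectors.

Put $\ell=\log N$ and fix $L\ge1$ and $\bar\rho\in(0,1)$. All limits are as $N\to\infty$, along arbitrary sequences of parameters satisfying the following.

- **(A1)** $V$ has at most $k$ columns, which are orthonormal. Also $\rho=\|V^{\mathsf T}g\|\le\bar\rho$, and $\|U_i\|^2\le Ln\sigma_i^2$ for all $i$.
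- **(A2)** $\gamma_i=\theta_i\mu_i\sigma_i$, where the $\mu_i\neq0$ are fixed. The $\theta_i$ are Bernoulli$(\pi_i)$, independent of each other and of $E$. With $s=\sum_i\pi_i$, every $\pi_i\le Ls/N$.
- **(A3)** $1\le k\le n\ell^{-23}$ and $s\le N\ell^{-7}$.

The bound on $U_i$ says that a gene's latent variance is at most $L$ times its noise variance. The factors may be any mixture of strong, weak, dense and sparse. Since $\|g\|=1$, the effect per subject is $\mu_i/\sqrt n$ standard deviations.

In (A2) both $\mu_i$ and $\pi_i$ may depend on $U$. Some restriction on the location of the signals is needed. For a unit vector $e\perp g$, the matrix $u(\rho g+\sqrt{1-\rho^2}\,e)^{\mathsf T}$ can be read as pure confounding, or as the signal $\gamma=\rho u$ plus an unconfounded factor.

Let $S=\{i:\theta_i=1\}$. The false discovery and true positive proportions of a list $\mathcal L$ are

$$
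\mathrm{FDP}(\mathcal L)=\frac{|\mathcal L\setminus S|}{|\mathcal L|\vee1},\qquad
\mathrm{TPP}(\mathcal L)=\frac{|\mathcal L\cap S|}{|S|\vee1}.
$$

The *oracle* knows $V$ and $\Sigma$. Regressing each gene on $g$ and $V$ gives it independent statistics $z_i^o\sim\mathcal N(\theta_i\mu_i\sqrt{1-\rho^2},1)$. Its list $\mathcal L^o$ comes from the two-sided procedure of Benjamini and Hochberg (1995) at a fixed level $q\in(0,1)$. Throughout, $Z\sim\mathcal N(0,1)$ and $\bar\Phi(x)=1-\Phi(x)=\Pr(Z>x)$.

### 2.2. Data rotation

Draw a uniformly random orthonormal basis $(Q,Q')$ of $g^\perp$, where $Q'$ has $d'=\lfloor n/\ell\rfloor$ columns. The vectors $w_i=Q'^{\mathsf T}Y_i$ are used only to form estimates $\hat\sigma_i$. Put $y_i=g^{\mathsf T}Y_i/\hat\sigma_i$, $x_i=Q^{\mathsf T}Y_i/\hat\sigma_i$ and $\kappa_i=\sigma_i/\hat\sigma_i$. Conditionally on the basis and the $w_i$,

$$
y_i=\theta_i\kappa_i\mu_i+a^{\mathsf T}m_i+\kappa_i\varepsilon_i,\qquad x_i=m_i+\kappa_i\xi_i, \tag{2.2}
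$$

where the $\varepsilon_i$ and $\xi_i$ are independent and standard normal, and

$$
m_i=Q^{\mathsf T}VU_i/\hat\sigma_i,\qquad a=Q^{\mathsf T}V(V^{\mathsf T}QQ^{\mathsf T}V)^{-1}V^{\mathsf T}g. \tag{2.3}
$$

This is a regression across genes, with outliers and with errors in the predictors.

### 2.3. Estimating $\Sigma$

We predict each gene from the others by a convex program, and take

$$
\hat\sigma_i=\frac{1+\ell^{-10}/4}{\sqrt{d'}}\min_b\Big\{\Big\|w_i-\sum_{j\ne i}b_jw_j\Big\|+4\sqrt{\ell/d'}\sum_{j\ne i}|b_j|\,\|w_j\|\Big\}. \tag{2.4}
$$

### 2.4. Gene identification

The first algorithm needs only $q$ and $\bar\rho$. Let $r_0=\lceil n\ell^{15}\rceil$, and let $\Pi$ be projection onto the centered ball of radius $A=(1-\bar\rho^2)^{-1/2}$. To simplify notation, take $N=2J$ even.

**Algorithm 1.**

1. Put the genes in a uniformly random order $i_1,\dots,i_N$.
2. For each power of two $h\in[r_0,2N\ell^{-6}]$, carry out steps 3–5 with
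$$p=\ell^5h/N,\qquad 2\bar\Phi(t)=p,\qquad \eta=\ell^5/h,\qquad\lambda=h/(\ell^4N),$$
and $\psi(z)=\operatorname{sign}(z)\min\{(|z|-t)_+,1\}$.
3. Start from $a_1=0$. For $j=1,\dots,J$ and $i=i_j$, set
$$\tau_j=(1+\|a_j\|^2)^{1/2},\qquad z=(y_i-a_j^{\mathsf T}x_i)/\tau_j,$$
$$\omega_j=\psi(z)x_i+\psi'(z)a_j/\tau_j,\qquad a_{j+1}=\Pi\{a_j+\eta(\omega_j-\lambda a_j)\}.$$
4. Let $\bar a$ and $\bar\tau$ be the averages of $a_j$ and $\tau_j$ over $j\le J$. For each *test gene* $i\in\{i_{J+1},\dots,i_N\}$, draw an independent standard normal $Z_i'$ and set
$$z_i^{(h)}=\big\{y_i-\bar a^{\mathsf T}x_i+(\bar\tau^2-1-\|\bar a\|^2)^{1/2}Z_i'\big\}/\bar\tau .$$
5. Repeat steps 3 and 4 with the two halves exchanged.
6. For integers $r\in[r_0,N\ell^{-6}]$, define $v_r$ by $2\bar\Phi(v_r)=qr/N$. Let $h(r)$ be the least power of two that is at least $r$, and let $\mathcal L_r=\{i:|z_i^{(h(r))}|\ge v_r\}$. Report $\widehat{\mathcal L}=\mathcal L_{\hat r}$, where $\hat r$ is the largest $r$ with $|\mathcal L_r|\ge r$. If there is none, report the empty list.

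The square root in step 4 is real, by convexity. Because $\psi$ vanishes on $[-t,t]$, unremarkable genes add no noise to the fit. The term containing $\psi'$ removes the attenuation caused by the noise in $x_i$.

### 2.5. Gene identification with few signals

The second algorithm applies a LEAPP-type adjustment repeatedly to a shrinking set of genes. It keeps the flagged genes and a random half of the rest. A sparse factor that causes false leads becomes more visible in each round, while the signals remain a random minority.

This algorithm uses $s$, $k$, $L$, a lower bound $\mu$ on the $|\mu_i|$ and a small constant $\delta$. Put $B=\mu/(20\sqrt L)$, $N_j=2^{-j}N$ and $\bar\pi_j=Ls/N_j$. Let $j_*$ be the largest $j$ with $\bar\pi_j\le\delta$. Take disjoint blocks $Q_0,\dots,Q_{j_*}$ of columns of $Q$, of sizes $d_j=\lfloor n(\bar\pi_j^{1/2}+\ell^{-1})/8\rfloor$. For $s\ge1$ and large $N$, these sizes total less than $3n/4$.

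**Algorithm 2.** Start with $\mathcal A_0=\{1,\dots,N\}$. For $j=0,\dots,j_*$:

1. Split $\mathcal A_j$ at random into halves $\mathcal A'$ and $\mathcal A''$. Form the matrix $(x_i^{\mathsf T}x_{i'})_{i\in\mathcal A',\,i'\in\mathcal A''}$, using only the coordinates in $Q_j$. Its leading $k$ left and $k$ right singular vectors, extended by zeros to $\mathcal A_j$, give each gene a vector $\hat u_i\in\mathbb R^{2k}$. Write
$$F(\alpha)=\{i\in\mathcal A_j:|y_i-\hat u_i^{\mathsf T}\alpha|>B\}.$$
2. If $j=j_*$, let $\hat\alpha$ minimize $|F(\alpha)|$ and report $F(\hat\alpha)$.
3. Otherwise put each gene of $\mathcal A_j$ in a training set $\mathcal T$ independently with probability $f_j=\bar\pi_j^{1/4}$, and let $\hat\alpha$ minimize $|F(\alpha)\cap\mathcal T|$. Toss a fair coin for each gene. Let $\mathcal A_{j+1}$ consist of the genes of $\mathcal A_j\setminus\mathcal T$ that are in $F(\hat\alpha)$ or got heads.

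For fixed $k$, each minimization takes polynomial time, by enumerating the faces of a hyperplane arrangement in $\mathbb R^{2k}$.

### 2.6. Other methods

Model (2.1) underlies surrogate variable analysis [Leek and Storey (2008)]. The rotation that isolates $y_i$ is from Sun, Zhang and Owen (2012).

Wang et al. (2017) prove oracle efficiency for a version of LEAPP with known rank, when the eigenvalues of $U^{\mathsf T}U$ are of order $Nn$. They assess false discovery rates by simulation. McKennan and Nicolae (2019) lower the eigenvalue requirement to order $N$, under further conditions on sparsity and growth. Du, Wasserman and Roeder (2025) treat generalized linear models with strong factors. These papers give limit laws for individual genes, while our guarantees concern the list.

Harada (2026) proves false discovery rate control with signals aligned to the loadings, when the loadings are known and well conditioned. Gagnon-Bartsch, Jacob and Speed (2013) avoid choosing a rank by using negative control genes. Armstrong, Weidner and Zeleneev (2022) allow weak factors in inference for a coefficient shared by all rows of a panel.

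Roquain and Verzelen (2022) ask when an oracle can be mimicked if all nulls share one unknown distribution. There the obstacle is too many signals, and here it is too few. Abraham, Castillo and Roquain (2024) find the sharp multiple testing risk in the absence of latent variables. The fourth root in our second regime has the same origin as the one in Gaussian clustering [Ndaoud (2022)].

Several of our tools are known. Step 3 of Algorithm 1 combines perceptron updates [Rosenblatt (1958)], online gradient descent [Zinkevich (2003)] and a corrected score [Nakamura (1990)]. Step 4 is an online-to-batch conversion [Cesa-Bianchi, Conconi and Gentile (2004)]. Estimate (2.4) is the optimal value of a square-root lasso [Belloni, Chernozhukov and Wang (2011); see also Yu and Bien (2019)]. The proofs use a design argument of Kiefer and Wolfowitz (1960) and a leverage argument like that of Cohen et al. (2015).

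## 3. Performance relative to the oracle

The oracle's power is described by

$$
D=\frac1s\sum_{i=1}^N\pi_i\Pr\Big(\big|\mu_i\sqrt{1-\rho^2}+Z\big|\ge\sqrt{2\log(N/s)}\Big).
$$

**Theorem 3.1.** *Assume (A1)–(A3), and let $\widehat{\mathcal L}$ be the list from Algorithm 1.*

*(a) If $s/(n\ell^{15})\to\infty$, then $\mathrm{TPP}(\mathcal L^o)=D+o_P(1)$ and $\mathrm{TPP}(\widehat{\mathcal L})\ge D-o_P(1)$.*

*(b) If $\liminf D>0$, or if $s=O(n\ell^{15})$, then $\mathrm{FDP}(\widehat{\mathcal L})\le q+o_P(1)$.*

The power in (a) corresponds to the true $\rho$, however loose the bound $\bar\rho$ is. Part (b) includes the global null $s=0$.

To compare all methods, define the minimax risk

$$
\mathcal R(\mu)=\inf_{\mathcal L}\,\sup\ \mathbb E\{\mathrm{FDP}(\mathcal L)+1-\mathrm{TPP}(\mathcal L)\}.
$$

The infimum is over all lists computed from $Y$, possibly with randomization. The supremum is over parameters satisfying (A1) and (A2) with the given $s$ and $k$, and with $\min_i|\mu_i|\ge\mu>0$. The empty list has risk one.

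**Theorem 3.2.** *Assume (A3) and $s\to\infty$.*

*(a) If $s/(n\ell^{15})\to\infty$, then*
$$\mathcal R(\mu)=\bar\Phi\Big(\mu\sqrt{1-\bar\rho^2}-\sqrt{2\log(N/s)}\Big)+o(1).$$
*The same formula holds if $V$ and $\Sigma$ are revealed.*

*(b) If $\mu/(n/s)^{1/4}\to0$, then $\mathcal R(\mu)\to1$. This holds even if $k=1$ and $\Sigma=I$ is known.*

*(c) If $k$ is fixed and $\mu/\{(n/s)^{1/4}+\ell\}\to\infty$, then $\mathcal R(\mu)\to0$. For small $\delta$, Algorithm 2 has worst case risk at most $C\delta^{1/4}+o(1)$, where $C$ does not depend on $\delta$.*

For fixed $k$ and $s\le n\ell^{-4}$, parts (b) and (c) place the boundary at $\mu\asymp(n/s)^{1/4}$, with no logarithmic gap.

As an example, take $n=N^\alpha$ and $s=N^\beta$ with $\alpha,\beta\in(0,1)$. Let $\mu$ be twice the threshold in (a), so that the oracle's power tends to one. If $\beta>\alpha$, Algorithm 1 also has power tending to one, at false discovery rate at most $q+o(1)$. If $\beta<\alpha$, no method asymptotically improves on the empty list in the worst case.

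## 4. Conclusions

When signals sufficiently outnumber subjects, an oracle quality list requires neither detectable factors nor a choice of rank. When subjects sufficiently outnumber signals, oracle performance must rest on further information, such as an assumption that the factors are widespread.

The results also address the question of Sun, Zhang and Owen (2012) about correlation between $\gamma$ and $U$. Dependence of the effect sizes on the loadings changes neither boundary. The same is true of bounded enrichment of signals among heavily loaded genes.

The theory is asymptotic and uses independent Gaussian noise. The powers of $\ell$ are large and not optimized, and we make no claim about the stated tuning at the size of present studies. For $n\ell^{-4}\lesssim s\lesssim n\ell^{15}$ we have located the boundary only up to logarithmic factors.

## Appendix

Positive constants $c$ and $C$ may change from line to line. They depend only on $L$, $\bar\rho$, $q$ and the constant $c_1$ of Lemma A.3, and in Section A.5 also on $k$. Inequalities are for large $N$. Besides the Chernoff, Hoeffding and Pinsker inequalities, we use three standard facts.

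- **(G1)** For $x\ge0$, the normal hazard $-(\log\bar\Phi)'(x)$ lies between $0.79$ and $x+1$.
- **(G2)** The singular values of a $d\times k$ standard Gaussian matrix, $k\le d$, lie in $\sqrt d\pm(\sqrt k+x)$ with probability at least $1-2e^{-x^2/2}$ [Davidson and Szarek (2001)].
- **(G3)** If $e$ is uniform on the unit sphere of a $d$-dimensional subspace, then $\Pr(|e^{\mathsf T}w|>x\|w\|)\le2\exp(-dx^2/2)$ for each fixed $w$.

### A.1. Rotation and variances

**Lemma A.1.** *With probability tending to one:*

*(i) $\|a\|\le A$ and $1+\|a\|^2\le(1+C/\ell)/(1-\rho^2)$;*

*(ii) for each block $Q_j$ of Algorithm 2, the vector $a$ defined by (2.3) with $Q_j$ in place of $Q$ has squared norm at most $Cn/d_j$;*

*(iii) $1/(4\sqrt L)\le\kappa_i\le1$ for all $i$, and $\kappa_i^2\ge1-\ell^{-10}$ for all but at most $n$ genes.*

**Proof.** Let $W$ be an orthonormal basis for the columns of $(I-gg^{\mathsf T})V$. For a block $Q_*$ of $d_*\ge cn/\ell$ columns, $Q_*^{\mathsf T}W$ is distributed as the first $d_*$ rows of $\Gamma(\Gamma^{\mathsf T}\Gamma)^{-1/2}$, where $\Gamma$ is standard Gaussian with $n-1$ rows. By (G2), its singular values lie between $\frac12\sqrt{d_*/n}$ and $2\sqrt{d_*/n}$, except with probability $CN^{-2}$. Assume this for $Q'$ and all $Q_j$. Then $W^{\mathsf T}QQ^{\mathsf T}W\succeq(1-4/\ell)I$.

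Write $v=V^{\mathsf T}g$. Whenever $W^{\mathsf T}Q_*Q_*^{\mathsf T}W\succeq\chi I$, the corresponding $a$ satisfies

$$\|a\|^2=v^{\mathsf T}(V^{\mathsf T}Q_*Q_*^{\mathsf T}V)^{-1}v\le\chi^{-1}v^{\mathsf T}(I-vv^{\mathsf T})^{-1}v=\frac{\rho^2}{\chi(1-\rho^2)}.$$

This proves (i) and (ii).

Now write $w_i=Q'^{\mathsf T}VU_i+\sigma_i\xi_i'$, and note that $\sqrt{k\ell/d'}=o(\ell^{-10})$. With probability tending to one, each bound below holds for all $i$ at once. First, $\|w_i\|\le(2\sqrt L+1+o(1))\sigma_i\sqrt{d'}$. Taking $b=0$ in (2.4) gives $\hat\sigma_i\le4\sqrt L\,\sigma_i$.

Next, project $\xi_i'$ orthogonally to the columns of $Q'^{\mathsf T}V$ and normalize it to a unit vector $e_i$. Given the basis, $e_i$ is independent of $w_j$ for $j\ne i$, so (G3) gives $|e_i^{\mathsf T}w_j|\le4\sqrt{\ell/d'}\,\|w_j\|$. For every $b$, the objective in (2.4) is therefore at least

$$e_i^{\mathsf T}w_i\ge\sigma_i\big(\sqrt{d'-k}-C\sqrt\ell\big).$$

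Hence $\hat\sigma_i\ge\sigma_i$.

For the last claim we may suppose that $n<N$. Put $\tilde U_i=U_i/\sigma_i$ and work in the span of these vectors; if it is trivial, take $b=0$ below. Maximize $\log\det H$, where $H=\sum_jp_j\tilde U_j\tilde U_j^{\mathsf T}$, subject to $0\le p_j\le1/n$ and $\sum_jp_j=1$. The partial derivatives are $h_j=\tilde U_j^{\mathsf T}H^{-1}\tilde U_j$.

At most $n$ genes have $p_i=1/n$. For any other gene, optimality gives $h_i\le h_j$ whenever $p_j>0$, and so $h_i\le\sum_jp_jh_j\le k$. The numbers $b_j=p_j\tilde U_j^{\mathsf T}H^{-1}\tilde U_i$ satisfy

$$\sum_jb_j\tilde U_j=\tilde U_i,\qquad\sum_{p_j>0}b_j^2/p_j=h_i\le k,\qquad 0\le b_i\le k/n.$$

Removing $b_i$ and dividing by $1-b_i$ gives a nonrandom representation $\tilde U_i=\sum_{j\ne i}b_j\tilde U_j$ with $\|b\|_1\le2\sqrt k$ and $\|b\|^2\le4k/n$.

Use the coefficients $b_j\sigma_i/\sigma_j$ in (2.4). The residual is $\sigma_i(\xi_i'-\sum_jb_j\xi_j')$, whose norm is at most $\sigma_i\sqrt{1+4k/n}\,(\sqrt{d'}+C\sqrt\ell)$. The penalty is at most $C\sigma_i\sqrt{k\ell}$. Thus $\hat\sigma_i\le(1+\ell^{-10}/2)\sigma_i$. ∎

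In Sections A.2, A.3 and A.5 we condition on a basis and vectors $w_i$ for which Lemma A.1 holds. A gene is *good* if $\kappa_i^2\ge1-\ell^{-10}$, and *bad* otherwise.

### A.2. The confounding left by Algorithm 1

Fix $h$, and note that $1\le t\le\sqrt{2\ell}$. We measure a bias $u$ by the convex function

$$G(u)=\int_0^t(|u|-w)_+\,\bar\Phi(t-w)\,dw .$$

Also put $T(u)=2\bar\Phi((t-|u|)_+)$. This bounds $\Pr(|u+\kappa Z|\ge t)$ for every $\kappa\in(0,1]$.

**Lemma A.2.**

*(i) $G(u)\ge(p/4)\min(u^2,|u|)$.*

*(ii) $T(u)\le Cp$ if $|u|\le1/\ell$, and $T(u)\le C\ell^2G(u)$ otherwise.*

*(iii) If $1-\ell^{-10}\le\kappa^2\le1$, then $u\,\mathbb E\psi(u+\kappa Z)\ge cG(u)$.*

*(iv) For any $\kappa\in(0,1]$, $u\,\mathbb E\psi(u+\kappa Z)$ is nonnegative, and it is at least $|u|/2$ when $|u|\ge t+2$.*

**Proof.** Part (i) follows from $\bar\Phi(t-w)\ge p/2$ and $t\ge1$. The first half of (ii) follows from (G1). For the second half, put $u'=|u|\wedge t$ and restrict the integral to $[u'-1/\ell,u']$. By (G1),

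$$G(u)\ge\tfrac12\ell^{-2}\bar\Phi(t-u'+1/\ell)\ge c\ell^{-2}\bar\Phi(t-u').$$

The function $w\mapsto\mathbb E\psi(w+\kappa Z)$ is odd and nondecreasing. For $0\le w\le t$ and $\kappa$ as in (iii), its derivative is at least

$$\Pr(t<w+\kappa Z<t+1)\ge\tfrac12\bar\Phi((t-w)/\kappa)\ge c\,\bar\Phi(t-w),$$

by (G1) twice. Integration gives (iii). Finally, for $u\ge t+2$ we have $\mathbb E\psi(u+\kappa Z)\ge\Phi(1)-\bar\Phi(1)>1/2$. ∎

For a test gene, define the remaining bias $u_i=m_i^{\mathsf T}(a-\bar a)/\bar\tau$.

**Lemma A.3.** *Fix $c_1>0$. For each $h\ge c_1s$ in step 2, and for either choice of the test half,*

$$\mathbb E\sum_{\text{good test genes}}G(u_i)\le Ch\ell^{-4},\qquad \mathbb E\big(\bar\tau^2-1-\|a\|^2\big)_+\le C/\ell .$$

**Proof.** Since $h\ge c_1s$, every $\pi_i\le C\ell^{-5}p$. Let $\mathbb E_j$ denote expectation given the ordering and the data of genes $i_1,\dots,i_{j-1}$. Write $i=i_j$, $e_j=a-a_j$ and $u=m_i^{\mathsf T}e_j/\tau_j$. Put $G_j=G(u)$ if $i$ is good and $G_j=0$ otherwise.

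*One step.* The statistic in step 3 has the form $z=\theta_i\kappa_i\mu_i/\tau_j+u+\kappa_iZ$. Gaussian integration by parts gives $\mathbb E_j\{\kappa_i\xi_i\psi(z)\}=-\kappa_i^2\,\mathbb E_j\psi'(z)\,a_j/\tau_j$. Therefore

$$\mathbb E_j\,\omega_j^{\mathsf T}e_j=\tau_j\,u\,\mathbb E_j\psi(z)+(1-\kappa_i^2)\,\mathbb E_j\psi'(z)\,a_j^{\mathsf T}e_j/\tau_j. \tag{A.1}$$

Because $|\psi|\le1$, whatever the value of $\mu_i$,

$$u\,\mathbb E_j\psi(z)\ge(1-\pi_i)\,u\,\mathbb E\psi(u+\kappa_iZ)-\pi_i|u|. \tag{A.2}$$

Suppose that $i$ is good, and fix a small $c'>0$. If $|u|\le1$, then $\pi_i|u|\le c'pu^2/4+\pi_i^2/(c'p)$. If $|u|>1$, then $\pi_i|u|\le c'p|u|/4$. In both cases Lemma A.2(i) gives $\pi_i|u|\le c'G(u)+C\ell^{-10}p$. By Lemma A.2(iii), the right side of (A.2) is then at least $cG(u)-C\ell^{-10}p$.

By Lemma A.2(ii), the conditional probability that $|z|\ge t$ is at most

$$\pi_i+T(u)\le C\{p+\ell^2G(u)\}. \tag{A.3}$$

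The last term of (A.1) is at most $2A\ell^{-10}$ times this in absolute value.

If $i$ is bad, Lemma A.2(iv) bounds (A.2) below by $-\pi_i(t+2)\ge-C$, and the last term of (A.1) is at least $-2A$. There are at most $n$ bad genes, $1\le\tau_j\le C$, and $Np=\ell^5h$. Summing over $j$ gives

$$\sum_j\mathbb E_j\,\omega_j^{\mathsf T}e_j\ge c\sum_jG_j-Ch\ell^{-5}. \tag{A.4}$$

Next, $\|\omega_j\|\le(\sqrt{Ln}+\|\xi_i\|+1)\mathbf 1\{|z|\ge t\}$. Also $\mathbb E[\|\xi_i\|^2;\|\xi_i\|^2>4n]\le Cn\exp(-cn)\le Cnp$. With (A.3), this yields

$$\sum_j\mathbb E_j\|\omega_j\|^2\le Cn\Big(\ell^5h+\ell^2\sum_jG_j\Big). \tag{A.5}$$

*All steps.* Since $\|a\|\le A$, we have $\|e_{j+1}\|\le\|e_j-\eta(\omega_j-\lambda a_j)\|$. Squaring and summing,

$$\sum_j(\omega_j-\lambda a_j)^{\mathsf T}e_j\le\frac{A^2}{2\eta}+\eta\sum_j\big(\|\omega_j\|^2+\lambda^2A^2\big).$$

Moreover $-a_j^{\mathsf T}e_j\ge\frac12(\|a_j\|^2-\|a\|^2)$. Let $M=\sum_j(\omega_j-\mathbb E_j\omega_j)^{\mathsf T}e_j$, a martingale sum. Then (A.4) gives

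$$c\sum_jG_j+\frac\lambda2\sum_j\big(\|a_j\|^2-\|a\|^2\big)\le Ch\ell^{-5}+\eta\sum_j\|\omega_j\|^2-M. \tag{A.6}$$

Take expectations, and use (A.5), $\eta n\le\ell^{-10}$ and $\lambda N=h\ell^{-4}$. The term $C\ell^{-8}\,\mathbb E\sum_jG_j$ on the right is absorbed by the left side, leaving

$$\mathbb E\sum_jG_j\le Ch\ell^{-4}. \tag{A.7}$$

Now (A.5) gives $\mathbb E\sum_j\|\omega_j\|^2\le Cn\ell^5h\le Ch^2\ell^{-10}$, and $\mathbb EM^2$ is at most $4A^2$ times this. So the right side of (A.6) has expected absolute value at most $Ch\ell^{-5}$. Divide by $\lambda J/2$ and use $\bar\tau^2\le1+J^{-1}\sum_j\|a_j\|^2$. This proves the second assertion.

*Test genes.* The bias $u_i$ is a convex combination of the numbers $m_i^{\mathsf T}e_j/\tau_j$, with weights $\tau_j/(J\bar\tau)\le C/J$. Hence $G(u_i)\le CJ^{-1}\sum_jG(m_i^{\mathsf T}e_j/\tau_j)$. Given only $i_1,\dots,i_{j-1}$ and their data, each of the $J$ test indices has the same distribution as $i_j$. The expected sum over good test genes is therefore at most $C\,\mathbb E\sum_jG_j$, and (A.7) applies. ∎

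### A.3. Proof of Theorem 3.1

Given the ordering and the training half, the test genes are independent, with

$$z_i^{(h)}=\theta_i\kappa_i\mu_i/\bar\tau+u_i+\nu_iZ_i,\qquad\kappa_i\le\nu_i\le1. \tag{A.8}$$

Here the $Z_i$ are standard normal, and the $\theta_i$ keep their original distribution.

*False discoveries.* Fix $c_1\in(0,1]$. We claim that, with probability tending to one,

$$|\mathcal L_r\setminus S|\le(q+C\ell^{-1/2})\,r\quad\text{for all } r\ge c_1s \text{ in step 6}. \tag{A.9}$$

For $h=h(r)$ we have $h\le2r$ and $t\le v_r\le\sqrt{2\ell}$. We count three kinds of null genes.

First, the bad genes number at most $n\le r\ell^{-15}$.

Second, consider good null genes with $|u_i|>1/\ell$ and $|z_i^{(h)}|\ge t$. By Lemmas A.2(ii) and A.3, their expected number is at most $Ch\ell^{-2}$. It exceeds $h\ell^{-1/2}$ with probability at most $C\ell^{-3/2}$, and there are $O(\ell)$ values of $h$.

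Third, by (G1), a null gene with $|u_i|\le1/\ell$ enters $\mathcal L_r$ with conditional probability at most $2\bar\Phi(v_r-1/\ell)\le(1+C\ell^{-1/2})qr/N$. By Chernoff's inequality, each half contributes at most $(1+C\ell^{-1/2})qr/2$ such genes, except with probability $\exp(-cr/\ell)\le N^{-2}$. A union bound proves (A.9).

The same Chernoff bound proves (A.9) for the oracle's lists $\mathcal L_r^o=\{i:|z_i^o|\ge v_r\}$, for $\max(r_0,c_1s)\le r\le N$.

If $s=O(r_0)$, choose $c_1$ with $c_1s\le r_0$. Since $|\widehat{\mathcal L}|\ge\hat r$ when the list is nonempty, (A.9) proves (b) in this case.

*True discoveries.* Suppose that $s/r_0\to\infty$, and put $C_1=2/(1-q)$. Uniformly over $r\in[c_1s,C_1s]$ we have $v_r=\sqrt{2\log(N/s)}+o(1)$, and $h(r)$ takes boundedly many values. Fix one of them.

By Lemmas A.2(i) and A.3, the expected number of good genes with $|u_i|>1/\ell$ is at most $C\ell^2p^{-1}h\ell^{-4}=CN\ell^{-7}$. By (A2), these genes and the bad ones have total $\pi_i$ equal to $o_P(s)$.

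For any other gene, Lemmas A.1 and A.3 show that when $\theta_i=1$ the mean in (A.8) has absolute value at least

$$|\mu_i|\sqrt{1-\rho^2}\,\{1-O_P(1/\ell)\}-1/\ell ,$$

uniformly in $i$, while $\nu_i\ge1-\ell^{-10}$. Its conditional probability of exceeding a threshold $\sqrt{2\log(N/s)}+o(1)$ is thus at least the probability appearing in $D$, less a uniform $o_P(1)$. Indeed, if $|\mu_i|\sqrt{1-\rho^2}\le2\sqrt\ell$ the mean falls short by $o_P(1)$, and otherwise both probabilities tend to one.

In each half, the number of nonnull exceedances has conditional variance at most $s$. Applying this at the largest of the thresholds $v_r$ gives

$$|\mathcal L_r\cap S|\ge s\{D-o_P(1)\}\quad\text{uniformly over } r\in[c_1s,C_1s]. \tag{A.10}$$

For the oracle, using both the largest and the smallest threshold gives $|\mathcal L_r^o\cap S|=s\{D+o_P(1)\}$ uniformly over the same range.

*The selected list.* If $\hat r\ge c_1s$, then (A.9) gives $\hat r\le|S|+(q+o(1))\hat r$. Since $|S|/s\to1$ in probability, $\hat r\le C_1s$ with probability tending to one. The same holds for the oracle, so $\mathrm{TPP}(\mathcal L^o)\le D+o_P(1)$.

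Pass to a subsequence on which $D\to D_\infty$. If $D_\infty=0$, part (a) follows. Otherwise take $c_1=D_\infty/2$. By (A.10), $r=\lceil c_1s\rceil$ satisfies $|\mathcal L_r|\ge r$ with probability tending to one. Thus $\hat r\in[c_1s,C_1s]$, and likewise for the oracle. Now (A.10) and its oracle version give (a), and (A.9) gives $\mathrm{FDP}(\widehat{\mathcal L})\le q+o_P(1)$.

Under the hypothesis of (b), every subsequence has a further subsequence on which either $s=O(r_0)$, or $s/r_0\to\infty$ and $D\to D_\infty>0$. Both cases have been covered. ∎

### A.4. Proof of Theorem 3.2(a) and (b)

Put $\Delta=\mu\sqrt{1-\bar\rho^2}-\sqrt{2\log(N/s)}$, and pass to a subsequence on which $\Delta$ converges in $[-\infty,\infty]$. Since $D\ge\Phi(\Delta)$, Theorem 3.1 with $q$ arbitrarily small gives the upper bound in (a). When $\Delta\to-\infty$, the empty list does so instead.

For the lower bounds take $k=1$, $\Sigma=I$, $\mu_i=\mu$ and $\pi_i=s/N$. We use priors on $(U,V)$ under which (A1) holds with probability tending to one. That suffices because the loss is bounded.

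Given a list $\mathcal L$ and a constant $K$, let $\mathcal L'=\mathcal L$ if $|\mathcal L|\le Ks$, and let $\mathcal L'$ be empty otherwise. Then

$$\mathrm{FDP}(\mathcal L)+1-\mathrm{TPP}(\mathcal L)\ge1-\mathrm{TPP}(\mathcal L')-|S|/(Ks).$$

Since $K$ is arbitrary and $|S|/s\to1$, it is enough to bound $\mathbb E|\mathcal L'\cap S|/s$.

*Part (a).* Fix and reveal $V$ with $\rho=\bar\rho$, and draw $U_i\sim\mathcal N(0,\ell^2)$ independently. The rows are independent $\mathcal N(\theta_i\mu g,I+\ell^2VV^{\mathsf T})$. A sufficient statistic for $\theta_i$ is $z_i\sim\mathcal N(\theta_i\mu',1)$, where

$$\mu'=\mu\{1-\bar\rho^2\ell^2/(1+\ell^2)\}^{1/2}.$$

We may assume that $\Delta$ is bounded above, and then $\mu'=\mu\sqrt{1-\bar\rho^2}+o(1)$.

Fix $\epsilon>0$ and let $v=\sqrt{2\log(N/s)}-\epsilon$. On $\{z_i\le v\}$, the posterior probability that $\theta_i=1$ is at most

$$2(s/N)\exp(\mu'v-\mu'^2/2)\le2(s/N)\exp(v^2/2)\to0.$$

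Hence $\mathbb E|\mathcal L'\cap S|\le s\Phi(\Delta+\epsilon)+o(s)$. Letting $\epsilon\to0$ proves (a).

*Part (b).* Choose $m$ with $m/s\to\infty$, $m/N\to0$ and $m\mu^4/n\to0$. Draw independent $\zeta_i\sim\text{Bernoulli}(m/N)$. Draw $\beta\sim\mathcal N(0,\nu_0I)$ in $g^\perp$, where $\nu_0=4\mu^2/\{\bar\rho^2(n-1)\}$. Let row $i$ of $UV^{\mathsf T}$ be $\zeta_i(\mu g+\beta)$. With probability tending to one, $\rho\le\mu/\|\beta\|\le\bar\rho$ and $U_i^2\le C\mu^2\le n$, so (A1) holds.

Fix a gene $i$. Let $P_{10}$ and $P_{01}$ be the laws of the data when $(\theta_i,\zeta_i)$ equals $(1,0)$ and $(0,1)$. Under both, $g^{\mathsf T}Y_i\sim\mathcal N(\mu,1)$ independently of the remaining data.

Reveal the labels and data of all other genes, and let $M=\sum_{j\ne i}\zeta_j$. The posterior of $\beta$ is $\mathcal N(\hat\beta,\nu I)$, with

$$\nu=\frac{\nu_0}{1+M\nu_0},\qquad\mathbb E\big(\|\hat\beta\|^2\mid M\big)=(n-1)(\nu_0-\nu)\le(n-1)M\nu_0^2 .$$

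The component of $Y_i$ in $g^\perp$ is then $\mathcal N(\hat\beta,(1+\nu)I)$ under $P_{01}$ and $\mathcal N(0,I)$ under $P_{10}$. Therefore

$$\mathrm{KL}(P_{01}\|P_{10})\le\tfrac12\,\mathbb E\big[\|\hat\beta\|^2+(n-1)\{\nu-\log(1+\nu)\}\big]\le\tfrac12(n-1)(m+1)\nu_0^2\to0 .$$

By Pinsker's inequality and $m/N\to0$, uniformly in $i$,

$$\Pr(i\in\mathcal L'\cap S)\le\frac sN\{P_{01}(i\in\mathcal L')+o(1)\}.$$

On the other hand, $\Pr(i\in\mathcal L')\ge\frac{m}{2N}P_{01}(i\in\mathcal L')$. Summing over $i$ gives $\mathbb E|\mathcal L'\cap S|\le(2s/m)Ks+o(s)=o(s)$. ∎

### A.5. Proof of Theorem 3.2(c)

We first show that one round of step 1 represents the confounding on most active genes.

**Lemma A.4.** *Apply step 1 of Algorithm 2 to $M$ genes with $x_i=m_i+\kappa_i\xi_i\in\mathbb R^d$ and $\kappa_i\le1$. Suppose that $a$ and the $m_i$ lie in a fixed subspace of dimension at most $k$. Put $\Lambda=\sqrt{dM}+M$. There is an $\alpha^*$, depending on the data only through the $x_i$ and the split, such that*

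$$\mathbb E\,\#\{i:|a^{\mathsf T}m_i-\hat u_i^{\mathsf T}\alpha^*|>B/2\}\le C\big(1+\Lambda\|a\|^2/B^2\big).$$

**Proof.** We may assume that $M\ge2k$. The two halves use separate coordinates of $\alpha^*$, so by symmetry it suffices to treat $\mathcal A'$.

Let $P$ project onto the subspace, and let $\tilde x_i=Px_i$. Collect these vectors as the rows of $X'$ and $X''$, one matrix for each half. The matrix in step 1 equals $X'X''^{\mathsf T}+\Xi$, where $\Xi_{ij}=\kappa_i\kappa_j\xi_i^{\mathsf T}(I-P)\xi_j$. Conditionally on the second half, the first half's noise enters $\Xi$ only through a subspace of dimension at most $M$. Thus (G2) gives $\mathbb E\|\Xi\|^2\le CM(d+M)\le C\Lambda^2$ in operator norm. The rank $k$ truncation $\widehat K$ of the matrix satisfies $\|\widehat K-X'X''^{\mathsf T}\|\le2\|\Xi\|$.

Put $H=\Lambda I+X''^{\mathsf T}X''$ and $b=X''H^{-1}a$. Then $a=X''^{\mathsf T}b+\Lambda H^{-1}a$ and $\|b\|^2\le\|a\|^2/\Lambda$. Choose $\alpha^*$ with $\hat u_i^{\mathsf T}\alpha^*=(\widehat Kb)_i$ on $\mathcal A'$. We have

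$$a^{\mathsf T}m_i-\hat u_i^{\mathsf T}\alpha^*=-\kappa_ia^{\mathsf T}\xi_i+\big\{(X'X''^{\mathsf T}-\widehat K)b\big\}_i+\Lambda\,\tilde x_i^{\mathsf T}H^{-1}a .$$

Each of the first two terms has expected sum of squares at most $C\Lambda\|a\|^2$. The square of the third is at most $\Lambda\|a\|^2h_i$, where $h_i=\tilde x_i^{\mathsf T}H^{-1}\tilde x_i$.

Now $h_i/(1+h_i)=\tilde x_i^{\mathsf T}(H+\tilde x_i\tilde x_i^{\mathsf T})^{-1}\tilde x_i$ is the ridge leverage of $i$ within $\mathcal A''\cup\{i\}$. The leverages within any set sum to at most $k$. Exchangeability of the split therefore gives

$$\mathbb E\sum_{i\in\mathcal A'}\frac{h_i}{1+h_i}\le\frac{k|\mathcal A'|}{|\mathcal A''|+1}\le k .$$

So the expected number of genes with $h_i>x$ is at most $k(1+1/x)$. Counting the genes for which one of the three terms exceeds $B/6$ proves the lemma. ∎

**Proof of Theorem 3.2(c).** Constants here do not depend on $\delta$. Condition also on the $\varepsilon_i$, and assume that $\max_i|\varepsilon_i|\le2\sqrt\ell\le B/2$, which has probability tending to one. For the analysis, stop the process if ever $|\mathcal A_j|>2N_j$.

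*Signals remain a random minority.* Let the history before round $j$ consist of $\mathcal A_0,\dots,\mathcal A_j$, the earlier blocks, splits and training sets, and the $\theta_i$ of the earlier training genes. It does not include the coins. We claim that, given this history, the $\theta_i$ for $i\in\mathcal A_j$ are independent with success probabilities at most $\bar\pi_j$.

For $j=0$ this is (A2). In round $j$, the new block, the split, $\mathcal T$ and the training genes' $\theta_i$ determine $\hat\alpha$. They carry no information about the other $\theta_i$. Each other gene is then kept or dropped according to its own $\theta_i$ and coin, and is kept with probability at least $1/2$. Independence is preserved, and by Bayes' rule a kept gene's success probability at most doubles. This proves the claim.

*The fit.* The block used in round $j$ has noise independent of the history, so Lemma A.4 applies. Let $\alpha^*$ and the exceptional set $\mathcal B_j$ be as in that lemma. Then $F(\alpha^*)\subset S\cup\mathcal B_j$. By Lemma A.1(ii) and the choice of $d_j$,

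$$\mathbb E\sum_j\frac{|\mathcal B_j|}{N_j}\le C\sum_j\Big\{\frac1{N_j}+\frac{\bar\pi_j^{1/4}\sqrt{n/s}+\ell}{\mu^2}\Big\}\le\frac Cs+C\,\frac{\sqrt{n/s}+\ell^2}{\mu^2}\to0 .$$

Put $\epsilon_j=f_j+|\mathcal B_j|/N_j$. Then $\sum_j\epsilon_j$ is at most $C\delta^{1/4}$ plus a term that tends to zero in mean.

Define

$$\mathcal D_j=\{i\in\mathcal A_j:|\hat u_i^{\mathsf T}(\hat\alpha-\alpha^*)|>2B\}\subset F(\hat\alpha)\cup F(\alpha^*).$$

Since $\kappa_i|\mu_i|\ge5B$, every active nonnull gene outside $\mathcal B_j\cup\mathcal D_j$ belongs to $F(\hat\alpha)$.

*Rounds $j<j_*$.* The sets $F(\alpha)$ are determined by at most $4N_j$ hyperplanes in $\mathbb R^{2k}$, so there are at most $(CN_j)^{2k}$ of them. By Chernoff's inequality for the choice of $\mathcal T$, all of them satisfy

$$\tfrac12f_j|F|-f_j^2N_j\le|F\cap\mathcal T|\le2f_j|F|+f_j^2N_j ,$$

except with probability $(CN_j)^{2k}\exp(-cf_j^2N_j)$. By Hoeffding's inequality, at most $|\mathcal A_j|/2+f_jN_j$ coins show heads, except with probability $\exp(-f_j^2N_j)$. Since $f_j^2N_j=\sqrt{LsN_j}$, these probabilities sum over $j$ to $o(1)$.

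Work on the complement of these events, and assume that $s/2\le|S|\le2s$. Then

$$|F(\hat\alpha)|\le4|F(\alpha^*)|+4f_jN_j\le C\epsilon_jN_j,\qquad|\mathcal B_j\cup\mathcal D_j|\le C\epsilon_jN_j .$$

It follows that $|\mathcal A_{j+1}|/N_{j+1}\le|\mathcal A_j|/N_j+C\epsilon_j$. For small $\delta$, the process is therefore stopped with probability tending to zero.

A nonnull gene is lost in round $j$ only if it lies in $\mathcal T\cup\mathcal B_j\cup\mathcal D_j$. The expected number in $\mathcal T$ is at most $2f_j\bar\pi_jN_j=2Lf_js$. The set $\mathcal B_j\cup\mathcal D_j$, and the event that its size is at most $C\epsilon_jN_j$, are determined without the $\theta_i$ of genes in $\mathcal A_j\setminus\mathcal T$. On that event, the expected number of further losses is at most $C\bar\pi_jN_j\,\mathbb E\epsilon_j\le Cs\,\mathbb E\epsilon_j$. Outside an event of vanishing probability, the expected total loss before round $j_*$ is thus at most $s\{C\delta^{1/4}+o(1)\}$.

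*The last round.* Here $N_{j_*}\le2Ls/\delta$, so $|\mathcal B_{j_*}|=o_P(s)$. Minimality of $\hat\alpha$ gives

$$|F(\hat\alpha)|\le|F(\alpha^*)|\le|S\cap\mathcal A_{j_*}|+o_P(s). \tag{A.11}$$

Hence $|\mathcal D_{j_*}|\le5s$ with probability tending to one.

There are at most $(Cs/\delta)^{2k}$ sets of the form $\{i:|\hat u_i^{\mathsf T}\alpha|>2B\}$, and this family is determined by the history and the last block and split. Any one of them with at most $5s$ members contains more than $10\delta s$ nonnull genes with conditional probability at most $\exp(-c\delta s)$. By a union bound, the reported list misses at most $10\delta s+o_P(s)$ of the surviving nonnull genes. By (A.11), it then contains at most $10\delta s+o_P(s)$ null genes.

Finally, both $\mathrm{FDP}$ and $1-\mathrm{TPP}$ are at most the number of misclassified genes divided by $|S|$. The risk is therefore at most $C\delta^{1/4}+o(1)$, and $\delta$ is arbitrary. ∎
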